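\documentclass[10pt,letterpaper,twocolumn]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.8in,columnsep=0.26in]{geometry}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\W}{\mathsf W_1}
\newcommand{\dd}{\mathrm d}
\newcommand{\D}{\Delta_{\cY}}
\newcommand{\Ps}{\P_x^\star}
\newcommand{\Pbm}{\P_{b,x}^{(m)}}
\newcommand{\Gh}{\widehat G_x}
\newcommand{\Gs}{G_x^\star}
\newcommand{\Uh}{\widehat{\mathcal U}_x^{\rm DT}}
\newcommand{\Ls}{\mathcal L^\star}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\vol}{vol}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
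\title{Certifying Diagnostic Transport via Elementary Estimates for\\
Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\raggedbottom

\begin{abstract}
Diagnostic-transport distributionally robust optimization (DT-DRO), proposed by
Zhou, Cucuzzella, and Zhu, pushes a Wasserstein ball through an estimated
recalibration map. Its main guarantees are a radius that covers the true
conditional law and a certificate for the excess decision loss. The original
proofs of both invoke Massart's sharp form of the Dvoretzky--Kiefer--Wolfowitz
inequality. We prove both from first principles, with the same constants and
confidence level. Coverage needs no uniform deviation bound: it follows by
averaging a binomial moment estimate. The certificate uses a uniform bound only
to keep one constant inside a logarithm, and we obtain that bound by comparing
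the volumes of two explicit cubes. The proofs use no martingale, no
saddle-point argument, and no theorem of optimal transport.
\end{abstract}

\section{Introduction}

A hospital schedules staff before admissions are known, and a utility positions
repair crews before a storm arrives. Each acts on a forecast distribution that
may be systematically wrong. Distributionally robust optimization (DRO) guards
against such errors by judging a decision on its worst expected loss over a set
of candidate distributions.

\citet{zcz} build this set from calibration data. Their method,
\emph{diagnostic-transport DRO} (DT-DRO), estimates an increasing map that
corrects the forecast and applies it to a whole Wasserstein ball around $m$
simulated scenarios. Their main statistical result has two parts. An explicit
radius makes the set cover the true law (their Theorem~2), and at that radius
the robust value bounds the true risk with a controlled gap (their Theorem~3).

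The hard step in their argument is an imported one. The scenario error is
controlled by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with the sharp
constant of \citet{massart}, and this constant enters the radius.

We give a proof of both parts that imports no concentration theorem. The first
observation is that the scenario error matters only through two
\emph{averages} of the error in the empirical cumulative distribution function
(CDF). Coverage involves just one of them, and by Jensen's inequality an
average obeys the same exponential bound as a single binomial deviation. The
certificate involves both, so a union bound would change $\log(4/\alpha)$ in
the radius to $\log(8/\alpha)$. The second observation removes this loss.
Enlarging the sample cube $[0,1]^m$ to $[-\lambda,1]^m$, for an explicit
$\lambda$, makes the binomial bound uniform with no change in its constants.

\paragraph{Related Work}
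Finite-sample certificates and duality for Wasserstein DRO are developed by
\citet{mek} and \citet{gk}. The supporting-line step in our proof is the easy
direction of that duality. Conditional diagnostics based on the probability
integral transform (PIT) are studied by \citet{zhao}. From \citet{zcz} we take
the statements, the comparison of the fitted and true diagnostics at a common
argument, and the division of the certificate gap into two terms. The quantile
coupling is classical \citep{vallender}. The binomial moment estimate and the
device of averaging such estimates by Jensen's inequality are both due to
\citet{hoeffding}.

The uniform deviation bound originates with \citet{dkw}. Splitting the
deviation event at an extreme boundary crossing underlies the exact formula of
\citet{bt}, and \citet{massart} obtained the sharp constant by a long analysis
of the crossing probabilities. Closest to our argument is the short proof of
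\citet{reeve}. Our volume ratios are values of his reverse martingale, our
disjointness argument is a finite form of his maximal inequality, and our
convexity calculation rests on the same elementary inequality as his concavity
calculation. The main difference is that he finds the parameter $\lambda$ as
part of a saddle point, whereas we write down a suitable value.
\citet{leboudec} reports another simplification of Reeve's proof. We have not
seen its full text, so we claim no priority over it for our proof of
Lemma~\ref{lem:uniform}.

\section{Problem Setup}

Fix a context $x$ and condition on the fitted base predictor. Outcomes lie in
$\cY=[a,b]$, of length $\D=b-a$. Write $F_b$ for the base CDF at $x$ and $\Ps$
for the true conditional law. The PIT-CDF is
\[
 \Gs(u)=\Pr\{F_b(Y)\le u\},\qquad Y\sim\Ps,
\]
and $\Gh$ is an estimate of it from $n$ calibration pairs.

\begin{assumption}[Diagnostic regularity]
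\label{ass:diag}
The maps $F_b:\cY\to[0,1]$ and $\Gh:[0,1]\to[0,1]$ are increasing
homeomorphisms. For $\delta\in(0,1)$, a number $r_n(x,\delta)$ is given with
\[
 \Pr\{\|\Gh-\Gs\|_\infty\le r_n(x,\delta)\}\ge1-\delta.
\]
\end{assumption}

These conditions are among those of \citet{zcz}. The fitted transport
\[
 T=F_b^{-1}\circ\Gh^{-1}\circ F_b
\]
is then an increasing homeomorphism of $\cY$. Draw i.i.d.\ scenarios
$s_1,\ldots,s_m$ from $F_b$, independently of the calibration data, and let
$\Pbm$ and $F_m$ be their empirical law and CDF. The ambiguity set is
\[
 \Uh(\varepsilon)=\{T_\#\Q:\W(\Q,\Pbm)\le\varepsilon\}.
\]
Here $\Q$ ranges over laws on $\cY$, $T_\#\Q$ is its image under $T$, and $\W$
is the infimum of $\E|S'-S|$ over couplings $(S',S)$ of the two laws.

For a loss $\ell$ and a decision $z\in\cZ$, the true and robust risks are
\begin{align*}
 \Ls(z)&=\int\ell(z,y)\,\Ps(\dd y),\\
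 R(z)&=\sup_{\Q\in\Uh(\varepsilon)}\int\ell(z,y)\,\Q(\dd y).
\end{align*}

\section{Proposed Approach}

The proof has two components: ($i$) a coupling that turns CDF errors into
displacements, and ($ii$) a tail bound for the scenario error. Complete proofs
are given in Appendix~\ref{app:proofs}.

\subsection{One coupling for both scales}

For an increasing homeomorphism $\theta$ of $\cY$, define the averaged scenario
error
\[
 I(\theta)=\frac1{\D}\int_a^b
 \bigl|(F_m-F_b)(\theta^{-1}(y))\bigr|\,\dd y.
\]

\begin{lemma}[Common coupling]
\label{lem:coupling}
Under Assumption~\ref{ass:diag}, fix the calibration data and the scenarios.
There is a random pair $(S,S^\star)$ with $S\sim\Pbm$ and $T(S^\star)\sim\Ps$
such that, for every $\theta$ as above,
\[
 \E|\theta(S)-\theta(S^\star)|
 \le\D\bigl[\|\Gh-\Gs\|_\infty+I(\theta)\bigr].
\]
\end{lemma}

We use Lemma~\ref{lem:coupling} twice. The choice $\theta=\id$ measures the
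transport budget needed to reach the truth, and $\theta=T$ measures the
displacement seen by the loss.

\subsection{Scenario approximation}

\begin{lemma}[Averaged error]
\label{lem:average}
Under Assumption~\ref{ass:diag}, for each nonrandom $\theta$ and each $q>0$,
\[
 \Pr\{I(\theta)>q\}\le2e^{-2mq^2}.
\]
\end{lemma}

This is all that coverage requires. To control $I(\id)$ and $I(T)$ together
at no extra cost, we use the following stronger statement.

\begin{lemma}[Uniform error]
\label{lem:uniform}
Under Assumption~\ref{ass:diag}, for each $q>0$,
\[
 \Pr\{\|F_m-F_b\|_\infty>q\}\le2e^{-2mq^2}.
\]
\end{lemma}

Lemma~\ref{lem:uniform} is Massart's inequality, which we prove directly. When
the sample cube is enlarged, each piece of the one-sided deviation event grows
by a factor at least $e^{2mq^2}$ times that of the cube itself. The enlarged
pieces remain disjoint, so the original pieces have total volume at most
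$e^{-2mq^2}$.

\section{Theoretical Analysis}

We now state the two guarantees and compare their proofs with the earlier
ones. Throughout, $\alpha\in(0,1)$ and
\begin{equation}
\label{eq:radius}
 \varepsilon=\D\left[r_n(x,\alpha/2)
 +\sqrt{\frac{\log(4/\alpha)}{2m}}\right].
\end{equation}

\subsection{Validity of the radius}

\begin{theorem}[Distributional coverage]
\label{thm:coverage}
Under Assumption~\ref{ass:diag},
\[
 \Pr\{\Ps\in\Uh(\varepsilon)\}\ge1-\alpha.
\]
\end{theorem}

This is Theorem~2 of \citet{zcz}. Our proof uses only
Lemmas~\ref{lem:coupling} and~\ref{lem:average}. Although the square-root term
in \eqref{eq:radius} is the width of a DKW band, no such band is needed to
justify it.

\subsection{Certificate for the decision}

\begin{assumption}[Loss regularity]
\label{ass:loss}
The loss is continuous on $\cZ\times\cY$, where $\cZ$ is a nonempty compact
set, and each $\ell(z,\cdot)$ is $L_y$-Lipschitz.
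\end{assumption}

Uniform continuity of $\ell$ makes $\Ls$ and $R$ continuous, so both attain
their minima. Let $v^\star=\min_z\Ls(z)$, let $\widehat z$ be any minimizer of
$R$, and put $\widehat v=R(\widehat z)$. Finally, let $\overline\omega_T$ be
the least nondecreasing concave majorant on $[0,\infty)$ of
\[
 \omega_T(h)=\sup_{|s-s'|\le h}|T(s)-T(s')|.
\]
Both functions equal $\D$ for $h\ge\D$.

\begin{theorem}[Risk certificate]
\label{thm:certificate}
Under Assumptions~\ref{ass:diag} and~\ref{ass:loss}, with probability at least
$1-\alpha$, we have $\Ps\in\Uh(\varepsilon)$ and
\[
 0\le\Ls(\widehat z)-v^\star\le\widehat v-v^\star
 \le L_y\bigl[\varepsilon+\overline\omega_T(\varepsilon)\bigr].
\]
\end{theorem}

This is Theorem~3 of \citet{zcz}, where the bracket is called $B_{n,m}$. The
term $\varepsilon$ pays for the error of the corrected center, and
$\overline\omega_T(\varepsilon)$ pays for the adversary's move away from it. No
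bound on the slope of $T$ is assumed.

\subsection{Comparison with earlier proofs}
\label{sec:comparison}

The main saving is probabilistic. For Theorem~\ref{thm:coverage}, the sharp DKW
inequality is replaced by one application of Jensen's inequality to a binomial
moment bound. The same step proves Theorem~\ref{thm:certificate} with
$\log(8/\alpha)$ in \eqref{eq:radius}, as noted in
Appendix~\ref{app:certificate}.

To keep $\log(4/\alpha)$ we do use the uniform bound, and its whole proof is in
Appendix~\ref{app:uniform}. The route of \citet{reeve} passes through a
continuous-time reverse martingale, Doob's inequality, an implicit function
lemma, a fixed-point argument for the saddle point, and a lower bound on
relative entropy. It also yields local refinements that are not needed here.
Our route consists of a finite sum of volumes, a tangent line, and the binomial
moment bound already used for coverage.

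There is a smaller saving on the deterministic side. \citet{zcz} identify the
transported set as a ball for an induced cost, bound the error of its center
separately in two geometries, push forward an optimal coupling, and apply the
triangle inequality for $\W$. Here one explicit coupling serves both
geometries, and $\W$ enters only through its definition.

\section{Conclusion}

We proved the coverage and risk guarantees of DT-DRO, with their original
constants, using a quantile coupling, one-variable calculus, and a comparison
of volumes. The argument shows that both guarantees depend on the scenarios
only through two averaged errors.

One limitation is that the exact constant in the certificate still passes
through a uniform bound, and we do not know whether averaging alone can
deliver it. Like the original theorems, ours take the diagnostic accuracy
$r_n$ as given and concern scalar outcomes on a bounded interval.

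\begin{thebibliography}{99}
\small
\bibitem[Birnbaum and Tingey(1951)]{bt}
Birnbaum, Z.~W. and Tingey, F.~H. (1951).
One-sided confidence contours for probability distribution functions.
\emph{Annals of Mathematical Statistics}, 22(4):592--596.

\bibitem[Dvoretzky et~al.(1956)]{dkw}
Dvoretzky, A., Kiefer, J., and Wolfowitz, J. (1956).
Asymptotic minimax character of the sample distribution function and of the
classical multinomial estimator.
\emph{Annals of Mathematical Statistics}, 27(3):642--669.

\bibitem[Gao and Kleywegt(2023)]{gk}
Gao, R. and Kleywegt, A. (2023).
Distributionally robust stochastic optimization with Wasserstein distance.
\emph{Mathematics of Operations Research}, 48(2):603--655.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30.

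\bibitem[Le~Boudec(2026)]{leboudec}
Le~Boudec, J.-Y. (2026).
An elementary proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality.
arXiv:2607.04387.

\bibitem[Massart(1990)]{massart}
Massart, P. (1990).
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18(3):1269--1283.

\bibitem[Mohajerin~Esfahani and Kuhn(2018)]{mek}
Mohajerin~Esfahani, P. and Kuhn, D. (2018).
Data-driven distributionally robust optimization using the Wasserstein metric:
performance guarantees and tractable reformulations.
\emph{Mathematical Programming}, 171:115--166.

\bibitem[Reeve(2024)]{reeve}
Reeve, H.~W.~J. (2024).
A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality.
arXiv:2403.16651.

\bibitem[Vallender(1974)]{vallender}
Vallender, S.~S. (1974).
Calculation of the Wasserstein distance between probability distributions on
the line.
\emph{Theory of Probability and Its Applications}, 18(4):784--786.

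\bibitem[Zhao et~al.(2021)]{zhao}
Zhao, D., Dalmasso, N., Izbicki, R., and Lee, A.~B. (2021).
Diagnostics for conditional density models and Bayesian inference algorithms.
In \emph{Uncertainty in Artificial Intelligence}.

\bibitem[Zhou et~al.(2026)]{zcz}
Zhou, W., Cucuzzella, E., and Zhu, S. (2026).
Calibrating ambiguity set via diagnostic transport for distributionally robust
optimization. arXiv:2610.10793.
\end{thebibliography}

\clearpage
\onecolumn
\appendix
\begin{center}
{\Large\bfseries Appendix}
\end{center}

\section{Detailed proofs}
\label{app:proofs}

Both scenario bounds use Hoeffding's estimate
\begin{equation}
\label{eq:hoeffding}
 \log\bigl(1+p(e^w-1)\bigr)\le pw+w^2/8,\qquad p,w\ge0.
\end{equation}
Indeed, the left side $\psi(w)$ satisfies $\psi(0)=0$, $\psi'(0)=p$, and
$\psi''=\psi'(1-\psi')\le1/4$.

\subsection{Proof of Lemma~\ref{lem:coupling}}

Let $H$ be the CDF of $T^{-1}(Y)$, where $Y\sim\Ps$. For $s\in\cY$ and
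$u=F_b(T(s))$, the definitions give $H(s)=\Pr\{Y\le T(s)\}=\Gs(u)$ and
$F_b(s)=\Gh(u)$. Hence
\begin{equation}
\label{eq:cdf}
 |F_m(s)-H(s)|\le\|\Gh-\Gs\|_\infty+|F_m(s)-F_b(s)|.
\end{equation}
Take $V$ uniform on $(0,1)$, and set $S=\min\{s:F_m(s)\ge V\}$ and
$S^\star=\min\{s:H(s)\ge V\}$. Then $S\le s$ exactly when $V\le F_m(s)$, and
$S^\star\le s$ exactly when $V\le H(s)$. So $S\sim\Pbm$, $T(S^\star)\sim\Ps$,
and
\[
 \E|\theta(S)-\theta(S^\star)|
 =\int_a^b\E\bigl|\1\{\theta(S)\le y\}-\1\{\theta(S^\star)\le y\}\bigr|\,\dd y
 =\int_a^b\bigl|(F_m-H)(\theta^{-1}(y))\bigr|\,\dd y.
\]
Inserting \eqref{eq:cdf} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:average}}

For each $s$, the count $mF_m(s)$ is binomial with success probability
$F_b(s)$. Applying \eqref{eq:hoeffding} with $w=4q$ to the successes and to the
failures gives $\E e^{\pm4mq(F_m(s)-F_b(s))}\le e^{2mq^2}$. By the inequalities
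of Markov and Jensen, and $e^{|t|}\le e^t+e^{-t}$,
\[
 \Pr\{I(\theta)>q\}
 \le e^{-4mq^2}\,\E e^{4mqI(\theta)}
 \le\frac{e^{-4mq^2}}{\D}\int_a^b\E e^{4mq|(F_m-F_b)(\theta^{-1}(y))|}\,\dd y
 \le2e^{-2mq^2},
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}
\label{app:uniform}

\paragraph{Choosing the larger cube.}
The function $\phi(v)=v/(e^v-1)$ on $(0,\infty)$ satisfies
\[
 \phi'(v)=\frac{(1-v)e^v-1}{(e^v-1)^2}<0,
 \qquad
 \phi''(v)=\frac{e^v\,[\,v(e^v+1)-2(e^v-1)\,]}{(e^v-1)^3}>0,
\]
because $1-v<e^{-v}$ and $\tanh(v/2)<v/2$. Set $\lambda=-q/\phi'(4q)>0$, so
that the convex function $\lambda\phi(v)+qv$ is smallest at $v=4q$. For any
$t>0$, the number $v=\log(1+\lambda/t)$ satisfies $tv=\lambda\phi(v)$, and
therefore
\begin{equation}
\label{eq:growth}
 (t+q)\log(1+\lambda/t)=\lambda\phi(v)+qv
 \ge\lambda\phi(4q)+4q^2
 \ge\log(1+\lambda)+2q^2.
\end{equation}
The last step is \eqref{eq:hoeffding} with $w=4q$ and $p=\lambda/(e^{4q}-1)$.

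\paragraph{Comparing volumes.}
For $u\in[-\lambda,1]^m$, let $N_u(t)=\#\{i:u_i\le t\}$. Consider the integers
$k$ with $mq<k\le m$, and put $t_k=k/m-q>0$. Let $C_k$ be the set of
$u\in[-\lambda,1]^m$ for which $k$ is the largest such integer with
$N_u(t_k)\ge k$. These sets are disjoint. Put $A_k=C_k\cap[0,1]^m$.

On $C_k$ we have $N_u(t_k)=k$, since $j=N_u(t_k)>k$ would give $N_u(t_j)\ge j$,
contradicting maximality. Moving these $k$ coordinates within $[-\lambda,t_k]$
changes no count $N_u(t_j)$ with $j\ge k$. Thus, once their indices and the
values of the other coordinates are fixed, they range freely over
$[-\lambda,t_k]$ in $C_k$ and over $[0,t_k]$ in $A_k$. By Fubini's theorem,
the identity $k=m(t_k+q)$, and \eqref{eq:growth},
\[
 \vol(C_k)=(1+\lambda/t_k)^k\vol(A_k)
 \ge(1+\lambda)^m e^{2mq^2}\vol(A_k).
\]
Since $\sum_k\vol(C_k)\le(1+\lambda)^m$, we obtain
$\sum_k\vol(A_k)\le e^{-2mq^2}$.

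\paragraph{Returning to the scenarios.}
The vector $u=(F_b(s_i))_{i\le m}$ is uniform on $[0,1]^m$, and
$mF_m(s)=N_u(F_b(s))$. If $N_u(t)/m-t>q$ for some $t\in[0,1]$, then $k=N_u(t)$
satisfies $t_k>t\ge0$ and $N_u(t_k)\ge k$, so $u$ lies in some $A_j$. This has
probability at most $e^{-2mq^2}$. If instead $t-N_u(t)/m>q$, then the uniform
vector $u'=(1-u_i)_{i\le m}$ satisfies $N_{u'}(1-t)/m-(1-t)>q$, and the same
bound applies. Adding the two bounds proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:coverage}}
\label{app:coverage}

Write $r=r_n(x,\alpha/2)$ and $q=\sqrt{\log(4/\alpha)/(2m)}$, so that
$\varepsilon=\D(r+q)$ and $2e^{-2mq^2}=\alpha/2$. By Assumption~\ref{ass:diag}
and Lemma~\ref{lem:average}, with probability at least $1-\alpha$ we have
$\|\Gh-\Gs\|_\infty\le r$ and $I(\id)\le q$. Lemma~\ref{lem:coupling} then gives
$\E|S-S^\star|\le\varepsilon$. The law of $S^\star$ is therefore within
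$\varepsilon$ of $\Pbm$, and its image under $T$ is $\Ps$. \qed

\subsection{Proof of Theorem~\ref{thm:certificate}}
\label{app:certificate}

Keep $r$ and $q$ as above. Every $I(\theta)$ is at most $\|F_m-F_b\|_\infty$,
so by Assumption~\ref{ass:diag} and Lemma~\ref{lem:uniform}, with probability
at least $1-\alpha$,
\begin{equation}
\label{eq:event}
 \|\Gh-\Gs\|_\infty\le r,\qquad I(\id)\le q,\qquad I(T)\le q.
\end{equation}
Fix data satisfying \eqref{eq:event}. As in Appendix~\ref{app:coverage},
$\Ps\in\Uh(\varepsilon)$, so $\Ls\le R$ on $\cZ$.

Let $z^\star$ minimize $\Ls$, and put $f(s)=\ell(z^\star,T(s))$. Then
$\E f(S^\star)=v^\star$, and Lemma~\ref{lem:coupling} with $\theta=T$ gives
$\E f(S)\le v^\star+L_y\varepsilon$. Since $\varepsilon>0$, the nondecreasing
concave function $\overline\omega_T$ has a supporting line at $\varepsilon$
with finite slope $\gamma\ge0$. Hence
\[
 f(s')-f(s)\le L_y\,\omega_T(|s'-s|)
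 \le L_y\bigl[\overline\omega_T(\varepsilon)
 +\gamma(|s'-s|-\varepsilon)\bigr],\qquad s,s'\in\cY.
\]
Suppose $\W(\Q,\Pbm)\le\varepsilon$. Integrating against a coupling of $\Q$ and
$\Pbm$, and taking the infimum over couplings, gives
$\int f\,\dd\Q\le\E f(S)+L_y\overline\omega_T(\varepsilon)$. The supremum of
the left side over such $\Q$ is $R(z^\star)$. Consequently,
\[
 v^\star\le\Ls(\widehat z)\le R(\widehat z)=\widehat v\le R(z^\star)
 \le v^\star+L_y\bigl[\varepsilon+\overline\omega_T(\varepsilon)\bigr],
\]
which proves the theorem. \qed

\paragraph{The role of the uniform bound.}
Lemma~\ref{lem:uniform} was used only to obtain \eqref{eq:event}. Conditionally
on the calibration data, $T$ is nonrandom, so two applications of
Lemma~\ref{lem:average} show that \eqref{eq:event} fails with probability at
most $\alpha/2+4e^{-2mq^2}$. Taking $q=\sqrt{\log(8/\alpha)/(2m)}$ gives the
variant stated in Section~\ref{sec:comparison}. Conversely,
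Lemma~\ref{lem:uniform} implies Lemma~\ref{lem:average}, so a reader who wants
both theorems exactly as stated can omit the proof of Lemma~\ref{lem:average}.

\end{document}
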